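# Enforcing Minimum-Cost Multicast Routing: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**—Li and Williamson proved that, in a directed network with network coding and nonnegative linear edge costs, every minimum-cost multicast flow can be made an equilibrium of selfish flows by fair and budget-balanced cost shares. With edge taxes, the equilibrium also survives any increase in capacities. Their proof rests on linear programming duality, complementary slackness, and a procedure for returning taxes. We give a short proof from first principles. We divide each edge cost among the receivers by exponential weights and take a limit. This yields tax-free shares for capacitated and uncapacitated networks at once. The taxes are then read off from shortest-path distances. We also recover the statement that every optimal dual solution enforces every optimal flow, without assuming the duality theorem.

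**Index Terms**—Multicast, network coding, selfish routing, cost sharing.

## 1 Introduction

With network coding, a sender can multicast at rate $d$ whenever it can send a flow of rate $d$ to each receiver separately [2]. These flows share bandwidth, so the load of an edge is the largest of their rates on it. If each bit of traffic seeks the path that is cheapest for itself, the division of edge costs among the receivers determines which routings are stable.

Li and Williamson [1] showed that, for nonnegative linear edge costs, a suitable division makes any optimal routing stable. Their result has three parts, all of which we prove.

| Statement | In [1] | Here |
|---|---|---|
| Every optimal flow is enforced by tax-free cost shares, with or without capacities. | Corollary 1, Theorem 3 | Theorem 1 |
| Every optimal flow is strictly enforced by cost shares and taxes. | Corollary 2 | Theorem 2 |
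| Every optimal dual solution strictly enforces every optimal flow. | Theorems 1 and 2 | Theorem 3 |

The proof in [1] reads this table from the bottom up. It quotes the duality theorem and applies complementary slackness to two pairs of linear programs (LPs). It then removes the taxes and checks that doing so creates no profitable deviation.

We read the table from the top down. Tax-free shares range over a compact set, so it suffices to find shares that work approximately, and these have an explicit formula. Their analysis takes one derivative and the inequality $u\exp(-u)\le 1$. Capacities play no role in this step, and no taxes have to be returned. Once the shares are fixed, the receivers no longer interact, and taxes can be found for one receiver at a time.

We use no duality, separation, minimax, or fixed-point theorem. Beyond compactness and differentiation, we need only the fact that a flow decomposes into paths and cycles.

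Section 2 credits earlier work, and Section 3 fixes the model. Section 4 constructs the tax-free shares, and Section 5 treats taxes and dual solutions. Section 6 records two further consequences, and Section 7 concludes.

## 2 Previous Research

The enforcement theorems and their definitions are due to Li and Williamson [1]. Duality is the usual route to results of this kind. Fleischer et al. [3] used it to obtain tolls for multicommodity flows, and Harks [4] characterized enforceability in general resource allocation games through a vanishing duality gap.

Lun et al. [5] studied cooperative min-cost multicast. Their subgradient algorithm works with a Lagrangian dual that divides each edge cost among the receivers and leaves the capacities in each receiver's subproblem. We use the same space of prices. Our Lemma 1 amounts to saying that this dual attains the primal optimum. It is a special case of the minimax theorem, and we prove it directly.

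Smoothing the maximum on each edge is also an established idea. Lun et al. [5] and Ramamoorthy et al. [6] replace it by an $\ell_n$ norm. Bhadra et al. [7] derive cost shares from the optimality conditions of a smoothed problem. As reported in [1], their guarantee for linear costs is a bicriteria approximation. Our argument is closest in spirit to theirs, and shows that a limit of smoothed prices is exact for the original problem.

The smoothing we use, the logarithm of a sum of exponentials, is standard in optimization [8]. It appears in a proof of Gordan's theorem in [9], and exponential weights give a proof of the minimax theorem in [10]. Pricing by marginal cost is classical [11], as is the passage from residual cycles to node potentials [12, Chapter 9]. Our contribution is to assemble these ideas into a short, self-contained proof of the theorems of [1].

## 3 Network Model

Let $G=(V,E)$ be a finite directed graph with sender $S$, receivers $T_1,\dots,T_k$, and target rate $d>0$. Edge $e$ has unit cost $w(e)\ge 0$ and capacity $c(e)\in[0,\infty]$. The network is *uncapacitated* if every capacity is infinite. Put $W=\sum_e w(e)$, and let $\mathcal P_i$ be the set of simple $S\to T_i$ paths.

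A *multicast flow* $f$ assigns rates $f(p)\ge0$ to paths so that
$$\sum_{p\in\mathcal P_i}f(p)=d,\qquad f_i(e):=\sum_{p\in\mathcal P_i:\,e\in p}f(p)\le c(e)\qquad\forall i,\ \forall e.$$
The multicast flows form a compact convex set $\mathcal F$, which we assume is nonempty. The load of $e$ is $f(e)=\max_i f_i(e)$, and the cost of $f$ is $C(f)=\sum_e w(e)f(e)$. A flow is *optimal* if its cost equals $\mathrm{OPT}=\min_{\mathcal F}C$.

A *cost allocation* $y$ charges $y_i(e)\ge0$ per unit of $S\to T_i$ flow on $e$. The price of a path $p\in\mathcal P_i$ is $y_i(p)=\sum_{e\in p}y_i(e)$, and the total payment is
$$\langle y,f\rangle=\sum_i\sum_e y_i(e)f_i(e)=\sum_i\sum_{p\in\mathcal P_i}y_i(p)f(p).$$
We call $y$ a *split of $w$* if $\sum_i y_i(e)=w(e)$ for every $e$.

Following [1], $y$ *enforces* $f$ if three conditions hold.

1. *Stability.* If a positive amount of flow can be moved from $p\in\mathcal P_i$ to $q\in\mathcal P_i$ within the capacities, then $y_i(p)\le y_i(q)$.
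2. *Budget balance.* $\sum_i y_i(e)f_i(e)=w(e)f(e)$ for every $e$.
3. *Fairness.* $y_i(e)\le w(e)$ for every $i$ and $e$.

A tax vector $t\ge0$ and an allocation $z$ *strictly enforce* $f$ if $z$ enforces $f$ for the edge costs $w+t$ under every capacity vector $c'\ge c$. Stability under all such $c'$ means that every path carrying flow is a cheapest path to its receiver.

## 4 Cost Sharing without Taxes

Capacities are arbitrary throughout this section.

### 4.1 Cost Sharing Based on Exponential Weights

We first find a split under which no routing pays less than the optimal cost.

**Lemma 1.** *There is a split $y$ of $w$ such that $\langle y,h\rangle\ge \mathrm{OPT}$ for every $h\in\mathcal F$.*

**Proof.** Fix an integer $n\ge1$, and let $g\in\mathcal F$ minimize the smooth function
$$\Phi(g)=\frac1n\sum_e w(e)\ln\sum_i\exp(n g_i(e)).$$
Its partial derivatives with respect to the $g_i(e)$,
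$$y^{(n)}_i(e)=w(e)\,\frac{\exp(n g_i(e))}{\sum_j\exp(n g_j(e))},$$
form a split of $w$. For any $h\in\mathcal F$, moving from $g$ toward $h$ cannot decrease $\Phi$. The derivative in that direction is therefore nonnegative, that is, $\langle y^{(n)},h\rangle\ge\langle y^{(n)},g\rangle$.

For $u=g(e)-g_i(e)\ge0$, the formula gives $y^{(n)}_i(e)\,u\le w(e)\,u\exp(-nu)\le w(e)/n$. Hence
$$\langle y^{(n)},h\rangle\ \ge\ \langle y^{(n)},g\rangle\ =\ C(g)-\sum_{i,e}y^{(n)}_i(e)\bigl(g(e)-g_i(e)\bigr)\ \ge\ \mathrm{OPT}-\frac{kW}{n}.$$
The splits of $w$ form a compact set. Take $y$ to be any limit point of $y^{(n)}$ as $n\to\infty$. □

### 4.2 Enforcement

**Theorem 1.** *In a capacitated or uncapacitated network, the split $y$ of Lemma 1 enforces every optimal multicast flow $f$.*

**Proof.** Every split is fair, and satisfies $\sum_i y_i(e)f_i(e)\le w(e)f(e)$ on each edge. These inequalities add up to $\langle y,f\rangle\le\mathrm{OPT}$, so by Lemma 1 all of them are equalities. This is budget balance. It also gives
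$$\langle y,f\rangle=\mathrm{OPT}\le\langle y,h\rangle\qquad\forall h\in\mathcal F.\tag{1}$$
A feasible move to a cheaper path would lower the total payment, contradicting (1). This is stability. □

## 5 Cost Sharing with Edge Taxes

Under $y$, a flow may be kept off a cheaper path only because it already fills an edge of that path. For strict enforcement, we raise its price on such edges.

### 5.1 Taxes Based on Shortest Distances

**Theorem 2.** *Every optimal multicast flow $f$ is strictly enforced by a tax vector $t\ge0$ and a split $z$ of $w+t$, where $t(e)=0$ unless $f(e)=c(e)$.*

**Proof.** Take $y$ from Lemma 1 and fix a receiver $T_i$. Form its residual graph, in which an edge $e=uv$ contributes

- a forward arc $u\to v$ of length $y_i(e)$, if $f_i(e)<c(e)$;
- a backward arc $v\to u$ of length $-y_i(e)$, if $f_i(e)>0$.

This graph has no negative cycle. Otherwise, pushing a small amount around such a cycle would give an $S\to T_i$ flow of rate $d$ that respects the capacities and pays less than $f_i$. Decompose that flow into paths and cycles, and discard the cycles, which raises neither loads nor payment. Substituting the result for $f_i$ contradicts (1).

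We may therefore define $\pi_i(v)$ as the least length of a residual walk that ends at $v$, starting anywhere and possibly empty. For $e=uv$, put $\Delta_i(e)=\pi_i(v)-\pi_i(u)$. Extending a shortest walk by one arc shows that
$$\Delta_i(e)\le y_i(e)\ \text{ if } f_i(e)<c(e),\qquad \Delta_i(e)\ge y_i(e)\ \text{ if } f_i(e)>0.\tag{2}$$
Do this for every receiver, and set
$$z_i(e)=\max\{y_i(e),\Delta_i(e)\},\qquad t(e)=\sum_i\bigl(z_i(e)-y_i(e)\bigr).$$
Then $t\ge0$ and $z$ is a split of $w+t$, which gives fairness.

By the first half of (2), $z_i(e)>y_i(e)$ only if $f_i(e)=f(e)=c(e)$. So only full edges are taxed, and passing from $y$ to $z$ raises the payment on $e$ by exactly $t(e)f(e)$. Budget balance for $w+t$ now follows from Theorem 1.

Finally, $z_i\ge\Delta_i$ on all edges. By the second half of (2), equality holds wherever $f_i(e)>0$. The sum of $\Delta_i$ along a path telescopes, so every $p\in\mathcal P_i$ satisfies
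$$z_i(p)\ge\pi_i(T_i)-\pi_i(S),$$
with equality if $f(p)>0$. Every path carrying flow is thus a cheapest path. □

### 5.2 LP Formulations

The existence results are now proved. The remaining statement of [1] concerns a particular pair of LPs.

The *primal LP* minimizes $\sum_e w(e)f(e)$ over multicast flows, with each load $f(e)$ treated as a variable subject to $f_i(e)\le f(e)\le c(e)$ for all $i$. Its value is $\mathrm{OPT}$. At an optimum, $f(e)$ can exceed $\max_i f_i(e)$ only if $w(e)=0$. A split of $w$ charges nothing on such an edge, so Theorem 1 covers these optima too.

The *dual LP* is
$$\begin{aligned}\text{Maximize}\quad& d\sum_i x_i-\sum_e c(e)t(e)\\ \text{subject to}\quad& \sum_i z_i(e)\le w(e)+t(e)&&\forall e,\\ & x_i\le z_i(p)&&\forall i,\ \forall p\in\mathcal P_i,\\ & z\ge0,\quad t\ge0,\quad x\text{ free}.\end{aligned}$$
If $c(e)=\infty$, we fix $t(e)=0$ and read $c(e)t(e)$ as $0$. This covers both the uncapacitated and the capacitated programs of [1].

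**Theorem 3.** *The dual LP attains the optimal value $\mathrm{OPT}$. If $f$ and $(x,z,t)$ are any optimal primal and dual solutions, then $t$ and $z$ strictly enforce $f$. In particular, in an uncapacitated network, $z$ enforces $f$ without taxes.*

**Proof.** For any feasible $f$ and $(x,z,t)$, the constraints give
$$d\sum_i x_i\ \le\ \langle z,f\rangle\ \le\ \sum_e\bigl(w(e)+t(e)\bigr)f(e)\ \le\ \sum_e w(e)f(e)+\sum_e c(e)t(e).\tag{3}$$
The first inequality is a sum of the inequalities $x_if(p)\le z_i(p)f(p)$, and the other two hold edge by edge. Thus no dual value exceeds $\mathrm{OPT}$. For the $f,z,t$ of Theorem 2, with $x_i=\min_{p\in\mathcal P_i}z_i(p)$, all three are equalities. So the dual attains $\mathrm{OPT}$.

Consequently, (3) is tight term by term for every optimal pair. The first equality says that each path carrying flow has price $x_i$, and hence is cheapest. The second is budget balance. Fairness follows from the first dual constraint and $z\ge0$. □

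### 5.3 Discussions

The construction in Theorem 2 also bounds the taxes. Put $W_i=\sum_e y_i(e)$. A shortest residual walk can be taken to be a simple path, so $-W_i\le\pi_i\le0$, and therefore $z_i(e)\le W_i$. Summing over $i$ gives
$$w(e)+t(e)\le W\qquad\forall e.$$

This bound is best possible. Take one receiver, $d=2$, and two routes of unit capacity: a direct edge of cost $0$ and a two-edge path of total cost $W$. Both routes must be full. Strict enforcement makes their prices equal, which forces a tax of at least $W$ on the direct edge.

## 6 Generalization of Results

The two further enforcement statements in [1, Section 6] follow from the same argument.

### 6.1 Selfish Receivers

Suppose that a receiver may reroute its entire flow at the posted prices. Applying (1) to flows $h$ that differ from $f$ only for $T_i$ shows that $T_i$ cannot lower its payment under $y$ within the capacities. Under the prices $z$ of Theorem 2, it cannot do so even by ignoring the capacities, since it already uses only cheapest paths.

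### 6.2 Undirected Rooted Connectivity

Section 4 treats a path only as a set of edges. Lemma 1 and Theorem 1 therefore hold unchanged when $\mathcal P_i$ consists of undirected paths. This is the formulation of the rooted connectivity game in [1], so every optimal solution of that game is enforceable without taxes.

## 7 Conclusion

For nonnegative linear edge costs, the enforcement theorems of Li and Williamson follow from one fact: some split of the edge costs makes every feasible routing pay at least the optimal cost. Exponential weights establish this fact in a few lines. Tax-free enforcement is then immediate, shortest distances supply the taxes, and the equality of the primal and dual optima comes out as a consequence. The argument concerns existence only, and we refer to [1] and [5] for algorithms.
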